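\documentclass[review]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\def\qed{\hfill $\blacksquare$}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Example}{Example}

\def\M{{\mathcal M}}
\def\Q{{\mathcal Q}}
\def\G{{\mathcal G}}
\def\A{{\mathcal A}}
\def\Z{{\mathbb Z}}

\begin{document}
\begin{frontmatter}
\title{Sender Memory of $q$-ary Error-Correcting Codes with Limited Magnitude and Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Deppe and Lebedev found the capacity error function of $q$-ary wraparound channels with magnitude $r\le q/2-1$ and noiseless feedback. In general their sender stores a number of bits that is linear in the block length. We ask how far this memory can be reduced, for these channels and for all other $(r+1)$-regular channels with two inputs that cannot be confused. The sender has free access to the message and the time, but remembers the channel outputs only through one of $S$ states.
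For error fractions $\tau\ge r/(r+1)$, we attain the capacity error function exactly with $2(r+1)$ states. In particular, four states attain the zero-error feedback capacity of the pentagon.
For $0<\tau<r/(r+1)$, no fixed number of states attains it, and a rate within $\varepsilon$ of it requires $\Omega(\log\frac1\varepsilon)$ states. We give algorithms with $O(\log\frac1\varepsilon)$ states if $\tau>r/q$ and with $O(\log\frac1\varepsilon\,\log\log\frac1\varepsilon)$ states if $\tau\le r/q$. Thus in this whole range $(1+o(1))\log_2\log\frac1\varepsilon$ bits of memory are necessary and sufficient.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{introduction}
In multilevel flash memories an error usually moves a symbol by a small amount in a known direction \cite{CSBB10}. A device that reads a cell after writing it has noiseless feedback, but it may have little room to store what it has read.

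Feedback in the worst-case setting goes back to Shannon \cite{S56}, who determined the zero-error capacity with feedback. Berlekamp \cite{B68} and Zigangirov \cite{Z76} found the best rate of binary feedback codes that correct a fraction $\tau$ of errors. This rate, as a function of $\tau$, is called the capacity error function. The $q$-ary symmetric channel was studied by Ahlswede, Deppe, and Lebedev \cite{ADL05}. Deppe and Lebedev \cite{DL20} considered wraparound channels, in which an error adds one of $1,\dots,r$ modulo $q$. For $r\le q/2-1$, and also for all $(r+1)$-regular channel graphs with $q>r^2+r+1$, they showed that the capacity error function equals the Hamming bound. Their sender transmits a long block, then a description of the errors in this block, and so on; related iterative schemes are found in \cite{A73,OW98}. They point out that this needs only partial feedback, since the outputs may arrive late. However, the sender has to hold the error pattern of a block of linear length.

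We study how much of the feedback the sender has to remember. Other limits on the feedback have been considered for symmetric channels. The number of feedback rounds is restricted in \cite{BEKSZ25}. In \cite{GGZ23} the receiver sends back only $O(\log n)$ bits in a block of length $n$. Ruzomberka, Jang, Love, and Poor \cite{RJLP23} show that for small $\tau$ one can approach the Hamming bound with a number of feedback bits that does not depend on $n$. In these two papers the feedback is active: the receiver stores the output and computes the bits it returns. Here, as in \cite{DL20}, the feedback is passive and shows only the received symbols. Interactive coding with memory $O(\log n)$ times that of the noiseless protocol is treated in \cite{EHKKRS23}. We know of no earlier trade-off between the rate of a feedback code against a fraction of errors and a number of sender states that is independent of $n$.

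We consider $(r+1)$-regular channels with two inputs that cannot be confused. They include both families of \cite{DL20}. The answer changes at $\tau=r/(r+1)$, the point where the capacity error function becomes constant. From this point on, $2(r+1)$ states lose nothing. For smaller positive $\tau$, every fixed number of states loses something, and a loss of at most $\varepsilon$ costs $(1+o(1))\log_2\log\frac1\varepsilon$ bits of memory. For $r/q<\tau<r/(r+1)$ we determine the number of states up to a constant factor. For $0<\tau\le r/q$ our bounds on the number of states differ by a factor $\log\log\frac1\varepsilon$.

Section~\ref{codes} contains the model and the results of \cite{DL20} that we need. In Section~\ref{large} we give the algorithm for $\tau\ge r/(r+1)$. In Section~\ref{upper} we bound the rate of every sender with $S$ states. In Section~\ref{small} we give the algorithms for $0<\tau<r/(r+1)$ and combine them with this bound. Section~\ref{conclusions} closes with some consequences and open questions.

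\section{$Q$-ary codes with feedback and bounded memory}\label{codes}
Let $\Q=\{0,1,\dots,q-1\}$ be the input and the output alphabet. A channel is a bipartite graph $\Delta$ between inputs and outputs. We write $x\to y$ if the input $x$ can be received as $y$. We always have $x\to x$, and an output $y\ne x$ is an error. For $r\ge1$, let $\Gamma_r(q)$ be the set of channels in which every input and every output has degree $r+1$.

We call $\Delta\in\Gamma_r(q)$ {\bf separable} if two of its inputs have no common output. With these two inputs one can send one bit per channel use, whatever errors occur. A separable channel has $q\ge2(r+1)$. The wraparound channels with $r\le q/2-1$ are separable, and so are all channels in $\Gamma_r(q)$ with $q>r^2+r+1$ \cite{DL20}.

\begin{Definition}
A coding algorithm with $S$ states, block length $n$, and message set $\M$ consists of functions
\[
c_i:\M\times\{1,\dots,S\}\to\Q,\qquad
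\varphi_i:\M\times\{1,\dots,S\}\times\Q\to\{1,\dots,S\}
\]
for $1\le i\le n$. To transmit $m$, the sender starts in the state $s_0=1$. At time $i$ it sends $x_i=c_i(m,s_{i-1})$, learns the output $y_i$, and moves to the state $s_i=\varphi_i(m,s_{i-1},y_i)$. The algorithm is {\bf successful for $t$ errors} if no word $y^n$ can be received for two different messages with at most $t$ errors each.
\end{Definition}

The receiver and the functions $c_i,\varphi_i$ are not restricted. Thus $\log_2S$ counts only the bits that the sender retains about the outputs. For $S=1$ we have codes without feedback, and for $S=q^n$ we have all feedback codes.

We will describe a sender by a configuration. Together with $m$ and $i$, the configuration determines the next input, and it is updated from $m$, $i$, and the output. If it takes at most $S$ values for each fixed $m$ and $i$, then numbering these values gives an algorithm with $S$ states.

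\begin{Definition}
Let $M_S(n,t)$ be the largest number of messages of an algorithm with $S$ states and block length $n$ that is successful for $t$ errors. The {\bf capacity error function with $S$ states} is
\[
C_S(\tau)=\limsup_{n\to\infty}\frac1n\log_qM_S(n,\lfloor\tau n\rfloor).
\]
\end{Definition}

Let $h$ be the binary entropy, and put
\[
C(\tau)=
\begin{cases}
1-h(\tau)\log_q2-\tau\log_qr & \text{if } 0\le\tau\le\frac r{r+1},\\
1-\log_q(r+1) & \text{if } \tau>\frac r{r+1}.
\end{cases}
\]
For $\Delta\in\Gamma_r(q)$, every message has $\sum_{j\le t}\binom nj r^j$ possible outputs with at most $t$ errors. This gives the Hamming bound $C_S(\tau)\le C(\tau)$, which also holds for unrestricted senders. By Theorems~2 and~3 of \cite{DL20}, an unrestricted sender attains $C(\tau)$ on the two families of separable channels named above.

All algorithms below work for every sufficiently large $n$. Our results therefore do not change if $\limsup$ is replaced by $\liminf$.

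\section{An algorithm for large error fractions}\label{large}
Shannon's method \cite{S56} divides the messages that are still possible as evenly as it can among the inputs. We divide them by the last $q$-ary digit of an index, and we renumber the survivors as in Duda's asymmetric numeral systems \cite{D13}. The renumbering is a contraction, so old errors have almost no influence on the index.

\begin{Theorem}\label{flat}
Let $\Delta\in\Gamma_r(q)$ be separable, $\tau\ge\frac r{r+1}$, and $S\ge2(r+1)$. Then
\[
C_S(\tau)=C(\tau)=1-\log_q(r+1).
\]
\end{Theorem}
{\bf Proof:} For every output $y$, number the inputs $x$ with $x\to y$ by $0,\dots,r$. Let $n'=n-\lceil\log_2(2r+1)\rceil$ and $M=\lfloor(q/(r+1))^{n'}\rfloor$. For a message $m\in\{0,\dots,M-1\}$ put $\nu_0=m$. At time $i\le n'$ the sender transmits $x_i=\nu_{i-1}\bmod q$ and sets
\[
\nu_i=(r+1)\left\lfloor\frac{\nu_{i-1}}q\right\rfloor+e_i,
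\]
where $e_i$ is the number of $x_i$ among the inputs leading to $y_i$. Since $(r+1)/q\le\frac12$, we have
\[
\nu_{n'}\le m\left(\frac{r+1}q\right)^{n'}+2r<2r+1.
\]
The remaining channel uses suffice to send $\nu_{n'}$ with the two separated inputs.

From $\nu_i$ the receiver gets $\lfloor\nu_{i-1}/q\rfloor$ and $e_i$. From $e_i$ and $y_i$ it gets $x_i$, and hence $\nu_{i-1}$. Going backwards it finds $m$, for any number of errors.

Now fix $m$. Suppose that all possible values of $\nu_{i-1}$ lie among $2(r+1)\le q$ consecutive integers. Then $\lfloor\nu_{i-1}/q\rfloor$ takes at most two values, and they are consecutive. So all possible values of $\nu_i$ again lie among $2(r+1)$ consecutive integers. By induction the algorithm has $2(r+1)$ states. Its rate tends to the Hamming bound $1-\log_q(r+1)$.\qed

\begin{Example}
Take the wraparound channel with $q=5$ and $r=1$, the pentagon, and let $e_i=y_i-x_i\bmod5$. For $n'=4$ and $m=37$, one possible transmission is the following.
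\begin{center}\rm
\begin{tabular}{r|cccc}
time $i$ & 1 & 2 & 3 & 4\\ \hline
sent & 2 & 0 & 1 & 3\\
received & 3 & 0 & 2 & 3\\
$\nu_i$ & 15 & 6 & 3 & 0\\
possible values of $\nu_i$ & 14, 15 & 4, 5, 6, 7 & 0, 1, 2, 3 & 0, 1
\end{tabular}
\end{center}
For this channel $C_4(1)=\log_5\frac52$, while $C_1(1)=\log_5\sqrt5$ by Lov\'asz's theorem {\rm\cite{L79}}.
\end{Example}

\section{An upper bound for senders with $S$ states}\label{upper}
In this section $\Delta\in\Gamma_r(q)$ need not be separable, and $0<\tau<\frac r{r+1}$. We follow the outline of the Elias--Bassalygo bound \cite{B65}. We find an output that is nearly within the error radius for many messages, and then move it towards two of them. With feedback, changing one output symbol may change all later inputs. So we use only changes after which the sender is back in its old state.

Fix an algorithm with $S$ states. Divide the first $BS$ channel uses into $B=\lfloor n/S\rfloor$ windows of length $S$. Let $y^n$ be a possible output for $m$, with any number of errors.

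\begin{Definition}
A {\bf shortcut} of $(m,y^n)$ is a pair $(b,z)\in\{1,\dots,B\}\times\Q^S$ with the following property. If the sender of $m$ enters window $b$ in the same state as under $y^n$, then $z$ is a possible output in this window, contains fewer errors than $y^n$ does there, and leads to the same state at the end of the window.
\end{Definition}

Put
\[
\beta=\left(\frac\tau r\right)^S,\qquad
\delta_S=\frac{\beta^2}{5Sq^S}=\frac1{5S}\left(\frac{\tau^2}{qr^2}\right)^S,\qquad
\xi=\min\left\{\tau+\delta_S,\frac r{r+1}\right\}.
\]
We call a possible output $y^n$ {\bf good} for $m$ if its number of errors differs from $\xi n$ by at most $n^{2/3}$ and $(m,y^n)$ has shortcuts in at least $\beta B/2$ windows.

\begin{Lemma}\label{good}
Every message has at least $q^{n(1-C(\xi))-o(n)}$ good outputs. The term $o(n)$ depends neither on the message nor on the algorithm.
\end{Lemma}
{\bf Proof:} Send $m$ over the memoryless channel that makes each of the $r$ possible errors with probability $\xi/r$. Since $1-\xi\ge\xi/r\ge\tau/r$, every possible output of a window has probability at least $\beta$, given the past.

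From any state at the beginning of a window there are possible outputs with $0,1,\dots,S$ errors. Two of these $S+1$ words end in the same state, and the one with fewer errors is a shortcut for the other. So, given the past, each window has a shortcut with probability at least $\beta$. The number of such windows therefore stochastically dominates a binomial variable with parameters $B$ and $\beta$. The number of errors is binomial with parameters $n$ and $\xi$. By Chebyshev's inequality the output is good with probability $1-o(1)$.

An output with $w$ errors has probability $(\xi/r)^w(1-\xi)^{n-w}$. For a good output this is $q^{-n(1-C(\xi))+o(n)}$, and the lemma follows.\qed

\begin{Theorem}\label{converse}
Let $\Delta\in\Gamma_r(q)$ and $0<\tau<\frac r{r+1}$. Then for every $S\ge1$,
\[
C_S(\tau)\le C(\tau+\delta_S)<C(\tau).
\]
\end{Theorem}
{\bf Proof:} We have $C(\tau+\delta_S)=C(\xi)$, and $C$ is strictly decreasing on $[0,\frac r{r+1}]$. Suppose that for some $\zeta>0$ and infinitely many $n$ there is an algorithm with $S$ states and at least $q^{n(C(\xi)+\zeta)}$ messages that is successful for $\lfloor\tau n\rfloor$ errors. By Lemma~\ref{good}, some word $y^n$ is good for $L\ge q^{\zeta n-o(n)}$ messages.

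For each of these messages choose a set $U_m$ of exactly $a=\lceil\beta B/2\rceil$ shortcuts, all in different windows. The sets $U_m$ lie in a ground set of size $Bq^S$. By the Cauchy--Schwarz inequality,
\[
\sum_{m\ne m'}|U_m\cap U_{m'}|\ge\frac{(La)^2}{Bq^S}-La.
\]
Hence there are two different messages $m,m'$ with
\[
|U_m\cap U_{m'}|\ge\frac{a^2}{Bq^S}-\frac aL\ge\frac54\,\delta_Sn-O(1).
\]
For every $(b,z)\in U_m\cap U_{m'}$, replace window $b$ of $y^n$ by $z$. By induction over the windows, the states of both senders at the window boundaries stay the same. So the new word is a possible output for both messages. For each of them it has at most
\[
(\tau+\delta_S)n+n^{2/3}-\frac54\,\delta_Sn+O(1)
\]
errors. For large $n$ this is less than $\lfloor\tau n\rfloor$, a contradiction.\qed

\section{Algorithms for small error fractions}\label{small}
From now on $\Delta\in\Gamma_r(q)$ is separable and $0<\tau<\frac r{r+1}$. Constants, including those in the $O$-notation, depend only on $\Delta$ and $\tau$ unless we say otherwise. Put
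\[
\lambda=\frac{r(1-\tau)}\tau>1,\qquad \mu=q(1-\tau)>2.
\]
Direct calculation gives
\begin{equation}\label{identities}
1+\frac r\lambda=\frac q\mu,\qquad \log_q\mu-\tau\log_q\lambda=C(\tau),\qquad \lambda<\mu\iff\tau>\frac rq.
\end{equation}
Let $k$ be a large power of two and $\Lambda=\lambda^k$.

The idea is as follows. The message is first encoded by an erasure code over an alphabet of size about $\Lambda$. The sender delivers some of the symbols of the codeword, and every $k$ errors cost one symbol. Thus it has to count the errors only modulo $k$. As in Section~\ref{large}, it also holds an index, and for a given message and count this index can take only a few values.

We begin with a rounding lemma and the erasure code. For $\rho>0$, let $\G(\rho)$ be the set of intervals $[\nu/\rho,(\nu+1)/\rho)$ with $\nu\in\Z$.

\begin{Lemma}\label{match}
Let $\rho_1,\dots,\rho_a,\rho'_1,\dots,\rho'_b$ be positive with $\sum\rho_l\le\sum\rho'_l$. For each $l\le a$, let $\A_l$ be a finite family of pairwise disjoint intervals of length $1/\rho_l$. Then there is an injection from the disjoint union of the $\A_l$ into the disjoint union of the $\G(\rho'_l)$ such that every interval meets its image.
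\end{Lemma}
{\bf Proof:} Take any subfamily, and let its union have measure $v$. The subfamily has at most $v\sum\rho_l$ members, and at least $v\rho'_l$ intervals of $\G(\rho'_l)$ meet the union. Hall's marriage theorem gives the injection.\qed

\begin{Lemma}\label{outer}
Let $p>3$ be a prime, let $\ell$ be sufficiently large in terms of $p$, and let $1\le A\le\ell$. There is a code of length $\ell$ over an alphabet of size $p^2$, with at least $(p^2)^{A-2\ell/(p-1)}$ words, in which any $A$ positions determine the codeword.
\end{Lemma}
{\bf Proof:} These are the codes of Tsfasman, Vl\u adu\c t, and Zink. For a prime $\nu\ne p$ with $\nu\equiv11\pmod{12}$, the modular curve $X_0(\nu)$ over ${\mathbb F}_{p^2}$ has genus $(\nu+1)/12$ and at least $(p-1)(\nu+1)/12$ rational points \cite{I81,TVZ82}. By the prime number theorem for arithmetic progressions, we can choose $\nu$ with
\[
\ell+1\le(p-1)(\nu+1)/12\le2\ell.
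\]
Consider the functions with a pole of order at most $A-1$ at one rational point and no other pole. By the Riemann--Roch theorem they form a space of dimension at least $A-2\ell/(p-1)$. A nonzero function in this space has at most $A-1$ zeros. Evaluation at $\ell$ other rational points gives the code.\qed

\bigskip
We group the channel uses into rounds of $d$ symbols. For $x,y\in\Q^d$ we write $x\to y$ if this holds in every position, and $w(x,y)$ for the number of errors. By (\ref{identities}), every $y$ satisfies
\begin{equation}\label{volume}
q^{-d}\sum_{x:\,x\to y}\lambda^{-w(x,y)}=\mu^{-d}.
\end{equation}
We first describe an algorithm in which the set of messages may be divided in arbitrary real proportions.

\begin{Definition}\label{plan}
A {\bf plan} with parameters $d,\theta,c,\gamma$ consists of the following data for every $i\ge0$.
\begin{itemize}
\item A set $\Sigma_i\subseteq\Z\times\{0,\dots,k\}$ of {\bf cells} that contains $\Z\times\{0\}$. The cell $\sigma=(j,g)$ has counter $j$, depth $g$, and level $G_i(\sigma)=\lambda^{j-g}\theta^{-i}$.
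\item For every cell a size $N_i(\sigma)$ with $cG_i(\sigma)\le N_i(\sigma)\le G_i(\sigma)$.
\item For every $\sigma\in\Sigma_i$ and all $x\to y$ a probability distribution $P_i(\cdot|\sigma,x,y)$ on $\Sigma_{i+1}$.
\end{itemize}
They must satisfy three conditions.
\begin{enumerate}
\item[(P1)] $\Sigma_i$, $N_i/G_i$, and $P_i$ are invariant under adding $k$ to all counters.
\item[(P2)] If $P=P_i(\sigma'|\sigma,x,y)>0$, and $\sigma,\sigma'$ have counters $j,j'$, then
\[
j\le j'\le j+w(x,y),\qquad G_{i+1}(\sigma')\le\gamma G_i(\sigma),\qquad N_i(\sigma)P\ge cG_{i+1}(\sigma').
\]
\item[(P3)] For every $y$ and every $\sigma'\in\Sigma_{i+1}$,
\[
\sum_{\sigma\in\Sigma_i}\ \sum_{x:\,x\to y}q^{-d}N_i(\sigma)P_i(\sigma'|\sigma,x,y)\le N_{i+1}(\sigma').
\]
\end{enumerate}
The {\bf width} of the plan is the largest number of cells in one $\Sigma_i$ with the same counter.
\end{Definition}

Condition (P3) says that if every cell is divided equally among the inputs, then the survivors fit into the next cells. This is the equal division of error classes that underlies Berlekamp's volume bound \cite{B68}. The decrease of the level in (P2) is what will allow the sender to forget. For $\tau>r/q$ it comes for free. For $\tau\le r/q$ an error does not lower $\lambda^j\mu^{-i}$, and we compensate by moving to a deeper cell.

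\begin{Lemma}\label{plans}
There are constants $d\ge1$, $0<c\le1$, and $0<\gamma<1$ such that for every sufficiently large power of two $k$ there is a plan with
\begin{equation}\label{theta}
\mu^{-d}\le\theta^{-1}\le\mu^{-d}+\lambda^{d-k}.
\end{equation}
Its width is $1$ if $\tau>r/q$, and $O(\log k)$ if $\tau\le r/q$.
\end{Lemma}
{\bf Proof:} Let $\tau>r/q$. Take $d=1$, $\theta=\mu$, $c=1$, $\gamma=\lambda/\mu$, and $N_i=G_i$. Use only the cells $(j,0)$, and move from $(j,0)$ to $(j+w(x,y),0)$. Then (P1) and (P2) are clear, and (P3) follows from (\ref{volume}).

Now let $\tau\le r/q$. Put $\kappa=\frac12\min\{1,\lambda-1\}$. Choose $d$ so large that $2^d\ge32\lambda^2/\kappa$ and that the integer $D$ with $\lambda^D\le\mu^d/4<\lambda^{D+1}$ is positive. Put $\theta^{-1}=\mu^{-d}+\lambda^{d-k}$. For large $k$ we have $\mu^d/2\le\theta\le\mu^d$, and therefore
\begin{equation}\label{ratio}
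\frac1{4\lambda^2}\le\frac{\lambda^{D-1}}\theta<\frac{\lambda^D}\theta\le\frac12.
\end{equation}

{\it Routes.} For $(i,f)\in\Z^2$ put $v_1=f-(D-1)i$ and $v_2=Di-f$. The successor of $(i,f)$ is $(i+1,f')$, where
\[
f'=\begin{cases}
f+D&\text{if }\gcd(v_1,k)\le\gcd(v_2,k),\\
f+D-1&\text{otherwise.}
\end{cases}
\]
In the first case $v_1$ increases by one and $v_2$ is unchanged. In the second case it is the other way round. A route is a sequence of successors. Along a route, $\omega=\max\{\gcd(v_1,k),\gcd(v_2,k)\}$ never decreases.

If $\omega=2^s<k$, then $\omega$ increases within $2^{s+1}$ steps. Indeed, if $\gcd(v_2,k)=2^s$, then $v_1$ increases until it is a multiple of $2^{s+1}$. Otherwise $v_2$ first increases to a multiple of $2^s$, which takes fewer than $2^s$ steps. If $\omega$ has not yet increased, then $v_1$ reaches a multiple of $2^{s+1}$ after $2^s$ further steps. Summing over $s$, we see that the end of a route with $l$ steps satisfies
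\begin{equation}\label{omega}
\omega\ge\min\{k,\,l/4\}.
\end{equation}

{\it Cells.} Let $(j,g)\in\Sigma_i$ if $0\le g\le k$ and $(i,j-g)$ is the end of a route with $\lceil g/d\rceil$ steps. The route may start at a negative time.

Fix $i$ and $j$, and consider the cells with $2^s\le g<2^{s+1}$. Let $\omega_0\ge1$ be the least power of two that is at least $2^s/(4d)$. Then $\omega_0$ divides $2^s$, and by (\ref{omega}) it divides $v_1$ or $v_2$. So $g$ lies in one of two residue classes modulo $\omega_0$, which leaves at most $2\cdot2^s/\omega_0\le8d$ values. Hence the width is at most $1+8d(1+\log_2k)$.

For $g\ge1$ put $N_i(j,g)=\kappa G_i(j,g)$. Define $N_i(j,0)$ so that the sizes of all cells with counter $j$ add up to $\lambda^j\theta^{-i}$. Since $\kappa\sum_{g\ge1}\lambda^{-g}\le\frac12$, every cell satisfies $\kappa G_i\le N_i\le G_i$.

{\it Moves.} Let $\sigma=(j,g)\in\Sigma_i$, $x\to y$, and $w=w(x,y)$. Let $(i+1,f')$ be the successor of $(i,j-g)$, and put $g^*=j+w-f'$. Note that $g^*\le g+w\le g+d$.
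\begin{enumerate}
\item[(a)] If $1\le g^*\le k$, move to $(j+w,g^*)$.
\item[(b)] If $g^*>k$, move to $(j,g^*-w)$. Here $g>k-d$ and $1\le g^*-w\le g$.
\item[(c)] If $g^*\le0$, move to a cell with counter $j+w$, with the probabilities given below.
\end{enumerate}
In cases (a) and (b) the target $(j',g')$ has $j'-g'=f'$ and $g'\le g+d$. So it belongs to $\Sigma_{i+1}$.

Fix $y$ and $\sigma'=(j',g')\in\Sigma_{i+1}$. Let $F(\sigma')$ be the contribution of the moves (a) and (b) to the sum in (P3). There are $(r+1)^d$ choices of $x$. For each of them there are at most two choices of $j$ and two choices of $j-g$. By (\ref{ratio}), each term is at most $4\lambda^2q^{-d}G_{i+1}(\sigma')$. As $q\ge2(r+1)$, we obtain
\[
F(\sigma')\le16\lambda^22^{-d}\kappa^{-1}N_{i+1}(\sigma')\le\tfrac12N_{i+1}(\sigma').
\]
In case (c) we choose among the cells $\sigma'$ with counter $j+w$ with probabilities proportional to the free room $N_{i+1}(\sigma')-F(\sigma')$.

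{\it Verification.} Condition (P1) holds because adding $k$ to $f$ does not change the greatest common divisors.

For (P3), add up its left sides over all cells with counter $j'$. By (\ref{volume}), the moves (a) and (c) contribute at most $\lambda^{j'}\theta^{-i}\mu^{-d}$. The moves (b) contribute at most
\[
\left(\frac{r+1}q\right)^d\lambda^{j'}\theta^{-i}\,\kappa\sum_{g>k-d}\lambda^{-g}\le\lambda^{j'}\theta^{-i}\lambda^{d-k}.
\]
The total is at most $\lambda^{j'}\theta^{-i-1}$, which is the total size of these cells. So the contribution of the moves (c) is at most the total free room. It is distributed in proportion to the free room, and (P3) follows.

We check (P2) with $\gamma=\frac12$ and $c=\kappa^2$. The condition on the counters is clear. In cases (a) and (b) we have $P=1$, and the other two inequalities follow from (\ref{ratio}). In case (c) we have $j'\le f'$, so
\[
G_{i+1}(\sigma')\le\lambda^{j'}\theta^{-i-1}\le\tfrac12G_i(\sigma).
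\]
Moreover,
\[
P\ge\frac{N_{i+1}(\sigma')}{2\lambda^{j'}\theta^{-i-1}}\ge\frac{\kappa G_{i+1}(\sigma')}{G_i(\sigma)},
\]
and therefore $N_i(\sigma)P\ge\kappa^2G_{i+1}(\sigma')$.\qed

\bigskip
The next lemma turns a plan into a deterministic algorithm.

\begin{Lemma}\label{algorithm}
Let $k$ be a sufficiently large power of two, and let $T$ be the width of the plan from Lemma~\ref{plans}. Then there is an $S=O(kT)$ with
\[
C_S(\tau)\ge C(\tau)-O(\lambda^{-k/5}).
\]
\end{Lemma}
{\bf Proof:} Put $W=\lceil2+d\log_\lambda\mu\rceil$. For $\sigma\in\Sigma_i$, let $a_i(\sigma)$ be the integer with
\begin{equation}\label{normal}
\Lambda^{W+1}\le\hat G_i(\sigma):=\Lambda^{a_i(\sigma)}G_i(\sigma)<\Lambda^{W+2},
\end{equation}
and put $\hat N_i(\sigma)=\Lambda^{a_i(\sigma)}N_i(\sigma)$. When a round leads from $\sigma\in\Sigma_i$ to $\sigma'\in\Sigma_{i+1}$, we write $a,G,N,\hat G,\hat N$ for the quantities of $\sigma$, we use primes for those of $\sigma'$, and we write $P=P_i(\sigma'|\sigma,x,y)$.

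In such a round the sender will read $a'-a$ symbols of an outer codeword. This number is nonnegative because the level decreases. During at most $k$ rounds the level is multiplied by at least $\Lambda^{-1}\mu^{-dk}$, since the counter does not decrease and the depth is at most $k$. So at most $W$ symbols are read in these rounds. On the other hand, during $Lk$ rounds the level is multiplied by at most $\gamma^{Lk}$, so more than $L\log_\lambda(1/\gamma)-1$ symbols are read. We fix a constant $L$ for which this is at least $W+2$.

{\it The outer code.} Put $\eta=\Lambda^{-1/2}$, and let $p$ be the largest prime with $p^2(1+2\eta)\le\Lambda$. For large $X$ there is a prime in $[X-X^{0.525},X]$ \cite{BHP01}. Hence
\begin{equation}\label{prime}
\log_qp^2\ge\log_q\Lambda-O(\Lambda^{-1/5}).
\end{equation}
We use $n'$ rounds and divide them into epochs of $k$ rounds. The messages are the words of a code over $\{0,\dots,p^2-1\}$ of length $\ell=W\lceil n'/k\rceil$, which we choose at the end. Each epoch has its own $W$ positions of the codeword. During the epoch the sender reads these positions from left to right, as far as it needs them.

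For a symbol $z$, let
\[
\psi_z(u)=\frac{(1+2\eta)z+u}\Lambda.
\]
For a word $z=z_1\dots z_b$, let $\psi_z=\psi_{z_b}\circ\dots\circ\psi_{z_1}$; for the empty word this is the identity. These maps send $[0,1]$ into itself and $U=[-\eta,1+\eta)$ into itself. Different words of the same length give disjoint images of $U$.

{\it Encoding.} At the beginning of a round the sender is at a pair $(\sigma,I)$, where $I\in\G(\hat N)$ and $I\subset U$. It starts at $\sigma=(0,0)$ and $I=[0,1/\hat N)$. A round consists of three steps. Each step uses an injection from Lemma~\ref{match} that is fixed in advance and does not depend on the message.
\begin{enumerate}
\item For each $\sigma$, inject the intervals of $\G(\hat N)$ contained in $U$ into $q^d$ copies of $\G(q^{-d}\hat N)$, one for each $x\in\Q^d$. The image of $I$ is a pair $(x,I_1)$. The sender transmits $x$ and learns $y$.
\item For each $(\sigma,x,y)$, inject the intervals of $\G(q^{-d}\hat N)$ contained in $U$ into the disjoint union of the $\G(q^{-d}\hat NP)$, taken over all $\sigma'$ with $P>0$. The image of $I_1$ is a pair $(\sigma',I_2)$. The sender reads the next $a'-a$ symbols of its codeword. They form a word $z$.
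\item For each $(\sigma',y)$, consider all $(\sigma,x)$ with $P>0$. To each of them belongs the family of all intervals $\psi_{\tilde z}(J)$, where $\tilde z$ is a word of length $a'-a$ and $J\in\G(q^{-d}\hat NP)$ is contained in $U$. These intervals are disjoint and have length $1/\rho$ with $\rho=\Lambda^{a'}q^{-d}NP$. By (P3), the numbers $\rho$ add up to at most $\hat N'$. So we can inject the disjoint union of these families into $\G(\hat N')$. Let $I'$ be the image of $\psi_z(I_2)$. The round ends at $(\sigma',I')$.
\end{enumerate}
By (P1), adding $k$ to the counters leaves $\hat G$, $\hat N$, $P$, and $a'-a$ unchanged. We choose the injections invariant under this shift. For $k>d$, the residues of $j$ and $j'$ modulo $k$ determine $j'-j$ by (P2). Therefore both parties need the counter only modulo $k$.

{\it The intervals stay in $U$.} Let $u\in[0,1]$ be the image of $0$ under the map $\psi$ of the word of all symbols read so far. The sender does not store $u$. Let $E=\sup_{v\in I}|v-u|$. In each step an interval meets its image. Hence all points of $I_1$ and $I_2$ are within $E+|I_1|+|I_2|$ of $u$, and
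\[
E'\le\Lambda^{a-a'}\left(E+|I_1|+|I_2|\right)+|I'|.
\]
By Definition~\ref{plan},
\[
|I_1|\le\frac{q^d}{c\hat G},\qquad |I_2|\le\frac{q^d\Lambda^{a'-a}}{c\hat G'},\qquad |I'|\le\frac1{c\hat G'},\qquad \Lambda^{a-a'}\hat G'\le\gamma\hat G.
\]
It follows that $\hat G'E'\le\gamma\hat GE+3q^d/c$. Initially $\hat GE\le1/c$. So in every round
\begin{equation}\label{deviation}
E\le\frac K{\hat G},\qquad\text{where } K=\frac{3q^d}{c(1-\gamma)}.
\end{equation}
By (\ref{normal}) and $a'-a\le W$, both $E+|I_1|+|I_2|$ and $E'$ are $O(1/\Lambda)$. For large $k$ they are less than $\eta$. By induction, $I$, $I_1$, and $I_2$ are always contained in $U$, and the encoding is well defined for any number of errors.

{\it The number of states.} At the beginning of a round, the configuration of the sender consists of $(j\bmod k,g)$, the number of symbols read in the current epoch, and $I$. The first two parts have at most $kT(W+1)$ values. Fix them, the message, and the round. We claim that only $O(1)$ intervals $I$ are possible.

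Consider the numbers of symbols read in the current epoch and in the $L$ preceding ones, or in all preceding ones if there are fewer. There are at most $(W+1)^{L+1}$ possibilities. Each of them determines, for the given message, either all symbols read so far or at least the last $W+2$. So it confines $u$ to an interval of length $\Lambda^{-W-2}\le1/\hat G$. The intervals of $\G(\hat N)$ have length at least $1/\hat G$. By (\ref{deviation}), at most $2K+1$ of them can be $I$. This proves the claim.

Within a round the sender also keeps the outputs of that round, which costs a factor of at most $q^d$. Altogether $O(kT)$ states suffice.

{\it Decoding.} After round $n'$ the sender transmits $(j\bmod k,g,I)$ with the two separated inputs. It needs no further states for this. As $I\subset U$ and $\hat N<\Lambda^{W+2}$, the number $n_0$ of channel uses required depends on $k$ but not on $n$. We take $n'=\lfloor(n-n_0)/d\rfloor$ and leave the remaining channel uses idle.

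The receiver now undoes the rounds, beginning with the last one. From $(\sigma',I')$ and $y$, the injection of step~3 gives $\sigma$, $x$, and $\psi_z(I_2)$, and thus $z$ and $I_2$. The injection of step~2 gives $I_1$, and that of step~1 gives $I$. In this way the receiver learns the word $z$ of every round. So it knows the positions and the values of all symbols that were read.

{\it The rate.} Suppose that at most $t=\lfloor\tau n\rfloor$ errors occur. The first level is $1$. By (P2), the last level is at most $\lambda^t\theta^{-n'}$. By (\ref{normal}), the number of symbols read is at least
\[
A=\left\lfloor\log_\Lambda\left(\theta^{n'}\lambda^{-t}\right)\right\rfloor-1.
\]
In particular $A\le\ell$. From (\ref{identities}) and (\ref{theta}) we get, for fixed $k$ and $n\to\infty$,
\[
A\log_q\Lambda\ge n\left(C(\tau)-O(\Lambda^{-1})\right)-o(n).
\]
Since $C(\tau)>0$, we have $A\ge1$ for large $k$ and $n$. We take the code of Lemma~\ref{outer} as the outer code. Then the algorithm is successful for $t$ errors. Using (\ref{prime}), $\ell=O(n/k)$, $\log_qp^2=O(k)$, and $1/p=O(\Lambda^{-1/2})$, we find that the number $M$ of messages satisfies
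\[
\log_qM\ge\left(A-\frac{2\ell}{p-1}\right)\log_qp^2\ge n\left(C(\tau)-O(\Lambda^{-1/5})\right)-o(n).
\]
This proves the lemma.\qed

\bigskip
We can now determine the memory that is needed to approach the capacity error function.

\begin{Theorem}\label{main}
Let $\Delta\in\Gamma_r(q)$ be separable and $0<\tau<\frac r{r+1}$. Let $S(\varepsilon)$ be the least $S$ with $C_S(\tau)\ge C(\tau)-\varepsilon$. There are positive constants $K_1,K_2$, depending only on $\Delta$ and $\tau$, such that for all sufficiently small $\varepsilon>0$,
\[
K_1\log\frac1\varepsilon\le S(\varepsilon)\le
\begin{cases}
K_2\log\frac1\varepsilon&\text{if }\tau>\frac rq,\\[2pt]
K_2\log\frac1\varepsilon\,\log\log\frac1\varepsilon&\text{if }\tau\le\frac rq.
\end{cases}
\]
In both cases $\log_2S(\varepsilon)=(1+o(1))\log_2\log\frac1\varepsilon$ as $\varepsilon\to0$.
\end{Theorem}
{\bf Proof:} The function $C$ is nonincreasing, and its derivative at $\tau$ is $-\log_q\lambda<0$. So $C(\tau)-C(\tau+\delta)$ is at least a positive constant times $\delta$ for $0\le\delta\le1$. By Theorem~\ref{converse}, we have $C(\tau)-C_S(\tau)\ge2^{-O(S)}$. This gives the lower bound.

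For the upper bound, let $k$ be the least sufficiently large power of two for which the loss in Lemma~\ref{algorithm} is at most $\varepsilon$. Then $k=O(\log\frac1\varepsilon)$. By Lemma~\ref{plans}, the algorithm has $O(k)$ states if $\tau>r/q$ and $O(k\log k)$ states otherwise.\qed

\section{Conclusions}\label{conclusions}
On a separable channel in $\Gamma_r(q)$, a fixed number of states attains the capacity error function if and only if $\tau=0$ or $\tau\ge r/(r+1)$. This follows from Theorems~\ref{flat} and~\ref{converse}, as the case $\tau=0$ needs no coding. For $\tau=1$ we get Shannon's zero-error capacity with feedback, with $2(r+1)$ states. In the remaining range the loss is positive, but it decreases doubly exponentially in the number of bits of memory.

Theorem~\ref{converse} does not need separability. In particular it applies to the $q$-ary symmetric channel, where $r=q-1$. So for $\tau>0$, the part of the Berlekamp--Zigangirov curve that lies on the Hamming bound cannot be attained with a fixed number of states either.

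In the language of the R\'enyi--Ulam game, a sender with $S$ states corresponds to a questioner who keeps one of $S$ labels on each candidate. The place of a candidate in the next question, and its next label, are decided without looking at the labels of the other candidates. Our theorems bound the number of labels needed to play at nearly the optimal rate.

Two questions remain. We do not know whether the factor $\log\log\frac1\varepsilon$ in Theorem~\ref{main} is necessary for $\tau\le r/q$. It comes only from the number of depths in Lemma~\ref{plans}. We also do not know whether two or three states are enough to attain the zero-error feedback capacity of the pentagon.

\begin{thebibliography}{99}
\bibitem{A73} R. Ahlswede, A constructive proof of the coding theorem for discrete memoryless channels with feedback, in: Trans. Sixth Prague Conference on Information Theory, Academia, Prague, 1973, 39--50.
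\bibitem{ADL05} R. Ahlswede, C. Deppe, V. Lebedev, Non-binary error correcting codes with noiseless feedback, localized errors, or both, Annals of the European Academy of Sciences 1 (2005) 285--309.
\bibitem{BHP01} R. C. Baker, G. Harman, J. Pintz, The difference between consecutive primes, II, Proc. London Math. Soc. 83 (2001) 532--562.
\bibitem{B65} L. A. Bassalygo, New upper bounds for error correcting codes, Probl. Inf. Transm. 1(4) (1965) 32--35.
\bibitem{B68} E. R. Berlekamp, Block coding for the binary symmetric channel with noiseless, delayless feedback, in: H. B. Mann (ed.), Error Correcting Codes, Wiley, 1968, 61--88.
\bibitem{BEKSZ25} M. Braverman, K. Efremenko, G. Kol, R. R. Saxena, Z. Zhang, Round-vs-resilience tradeoffs for binary feedback channels, in: Proc. ITCS 2025, LIPIcs 325, Article 22.
\bibitem{CSBB10} Y. Cassuto, M. Schwartz, V. Bohossian, J. Bruck, Codes for asymmetric limited-magnitude errors with application to multilevel flash memories, IEEE Trans. Inf. Theory 56 (2010) 1582--1595.
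\bibitem{DL20} C. Deppe, V. Lebedev, Algorithms for $q$-ary error-correcting codes with limited magnitude and feedback, arXiv:2010.14257, 2020.
\bibitem{D13} J. Duda, Asymmetric numeral systems: entropy coding combining speed of Huffman coding with compression rate of arithmetic coding, arXiv:1311.2540, 2013.
\bibitem{EHKKRS23} K. Efremenko, B. Haeupler, Y. T. Kalai, G. Kol, N. Resch, R. R. Saxena, Interactive coding with small memory, in: Proc. SODA 2023.
\bibitem{GGZ23} M. Gupta, V. Guruswami, R. Y. Zhang, Binary error-correcting codes with minimal noiseless feedback, arXiv:2212.05673, 2022.
\bibitem{I81} Y. Ihara, Some remarks on the number of rational points of algebraic curves over finite fields, J. Fac. Sci. Univ. Tokyo Sect. IA Math. 28 (1981) 721--724.
\bibitem{L79} L. Lov\'asz, On the Shannon capacity of a graph, IEEE Trans. Inf. Theory 25 (1979) 1--7.
\bibitem{OW98} J. M. Ooi, G. W. Wornell, Fast iterative coding techniques for feedback channels, IEEE Trans. Inf. Theory 44 (1998) 2960--2976.
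\bibitem{RJLP23} E. Ruzomberka, Y. Jang, D. J. Love, H. V. Poor, Adversarial channels with $O(1)$-bit partial feedback, arXiv:2305.14541, 2023.
\bibitem{S56} C. E. Shannon, The zero error capacity of a noisy channel, IRE Trans. Inf. Theory 2(3) (1956) 8--19.
\bibitem{TVZ82} M. A. Tsfasman, S. G. Vl\u adu\c t, T. Zink, Modular curves, Shimura curves, and Goppa codes, better than Varshamov--Gilbert bound, Math. Nachr. 109 (1982) 21--28.
\bibitem{Z76} K. Sh. Zigangirov, On the number of correctable errors for transmission over a binary symmetrical channel with feedback, Probl. Inf. Transm. 12 (1976) 85--97.
\end{thebibliography}

\end{document}
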